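# On the Basin of Attraction of a Distributed Augmented Lagrangian Method over Large Networks

Claude

*Autonomous unpublished manuscript*

***Abstract*—The accelerated distributed augmented Lagrangians (ADAL) method is known to converge to a local minimum of a nonconvex problem when the initial error, summed over the whole network, is small. We ask how accurately each single agent must be initialized. We fix the constants in a strong second-order condition, bounds on the constraint blocks and stepsizes, and a sufficiently large penalty, and we let the subproblems be solved locally. We show that a per-agent error of order $\Gamma^{-1/2}$ then suffices, where $\Gamma$ is the largest ratio of the size of a ball in the communication graph to its squared radius. No constraint qualification is needed beyond the existence of multipliers. On every connected graph of bounded degree, this order is attained by a problem in which multiplier errors of that size drive ADAL from the global minimum to a worse local minimum. Thus, on bounded-degree networks, the worst-case tolerance is independent of network size exactly when balls grow at most quadratically. If the coupling constraints are uniformly linearly independent, the Hessians are bounded, and the local constraints are inactive, the exact condition becomes subexponential growth.**

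***Index Terms*—Augmented Lagrangian, basin of attraction, distributed optimization, nonconvex optimization, volume growth.**

## I. Introduction

Large networked systems often solve their optimization problems from a warm start. When the costs are nonconvex, the warm start also serves to select an operating point. Each agent may be able to judge the quality of its own initial guess, but none of them sees the total error in the network. It therefore matters whether local accuracy is enough.

We consider problems of the form

$$\min\ F(x)=\sum_{i=1}^N f_i(x_i)\quad\text{subject to}\quad \sum_{i=1}^N A_ix_i=b,\qquad x_i\in\mathcal X_i, \tag{1}$$

with smooth, possibly nonconvex costs $f_i$, closed convex sets $\mathcal X_i\subseteq\mathbb R^{n_i}$, and matrices $A_i\in\mathbb R^{m\times n_i}$.

ADAL was introduced for convex problems in [2]. Chatzipanagiotis and Zavlanos [1] proved its local convergence for (1) and replaced its global stepsize by stepsizes that can be chosen locally. Their condition on the starting point remains global: a Lyapunov function that adds up the squared errors of all agents must be small. Even with a threshold independent of $N$, this allows each agent an error of order only $N^{-1/2}$.

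In this paper, we determine the true worst-case order of this tolerance. Let $G$ be the communication graph, let $B(o,h)$ be the set of agents within $h$ hops of agent $o$, and put

$$\Gamma(G)=\max_{o}\ \max_{h=1,2,\dots}\ \frac{|B(o,h)|}{h^2}. \tag{2}$$

Under assumptions (A1)–(A4) below, a per-agent error of $c\,\Gamma(G)^{-1/2}$ is always safe (Theorem 1). On every connected graph of bounded degree, and for large penalties, there is a problem for which $C\,\Gamma(G)^{-1/2}$ is not safe (Theorem 3). The constants depend on the penalty, the degree bound and the constants in the assumptions, but not otherwise on $G$. This gives the following orders.

| Network | Worst-case per-agent tolerance |
|---|---|
| Paths and two-dimensional grids | $1$ |
| Cubic grids of fixed dimension $d\ge3$ | $N^{1/d-1/2}$ |
| Bounded degree and diameter $O(\log N)$ | $N^{-1/2}\log N$ |

The reason is that in $k$ iterations an agent collects errors from a distance of about $\sqrt k$, while the method damps the squared primal error by a factor $1/k$. The quantity (2) compares these two effects.

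We also ask whether good conditioning removes the problem. Under a uniform regularity assumption (A5), the tolerance is independent of size on networks of subexponential growth (Theorem 2). On every other family of bounded-degree networks, it can still tend to zero (Theorem 4).

### A. Related Literature

Complexity bounds for convex ADAL appear in [3]. Local convergence under second-order conditions is also known for ADMM [4] and ALADIN [5]. Other works prove convergence of augmented Lagrangian schemes to exact or approximate stationary points without a closeness assumption; see [6], [7] and, for fixed-penalty ADMM, [8]. These results do not determine how the basin of a given minimum depends on the network.

The closest work concerns locality. The effect of distant perturbations on the solution of a network problem is studied in [9], [10]. Shin, Anitescu and Zavala [11] prove that this effect decays exponentially under uniform second-order and linear independence conditions. That property yields local convergence of overlapping decomposition methods on paths [12] and on graphs of polynomial growth [13]. Theorem 2 is a result of this type for ADAL. In contrast, Theorem 1 needs no linear independence and allows arbitrary active convex local constraints. We know of no earlier result that determines the order of the basin graph by graph, or that shows a growth restriction to be necessary for a size-independent basin.

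Several of our tools are borrowed. The basic Lyapunov function is that of [1], [2]. Exponentially weighted energies come from the Gaffney–Davies method for the heat equation [14], and Lemma 2 is a discrete form of IMS localization [15]. Applying a contraction inequality to successive differences follows He and Yuan [16]. The time-weighted summation is modeled on Brezis's regularization estimate for gradient flows [17].

Section II recalls the method and defines its basin radius. Section III bounds this radius from below, and Section IV constructs the problems that bound it from above.

## II. Preliminaries

Write $A=[A_1\ \cdots\ A_N]$. Let $I_j$ be the set of agents $i$ for which row $j$ of $A_i$ is nonzero. Put $q_j=|I_j|\ge1$ and $Q_i=\{j:i\in I_j\}$.

Throughout, $G$ is a connected graph on the $N\ge2$ agents. We say that (1) is *posed on* $G$ if any two agents that share a constraint are adjacent in $G$.

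### A. ADAL Algorithm

The method uses a penalty $\rho>0$ and stepsizes $T=\operatorname{diag}(\tau_1,\dots,\tau_m)$. Agent $i$ stores a vector $y_i\in\mathbb R^m$ supported on $Q_i$, and we write $r^k=\sum_iy_i^k-b$.

**Algorithm 1: ADAL [1].** Given $x^1$ and $\lambda^1$, set $y_i^1=A_ix_i^1$. For $k=1,2,\dots$:

1. Each agent computes a solution $\hat x_i^k$ of
$$\min_{x_i\in\mathcal X_i}\ f_i(x_i)+\langle\lambda^k,A_ix_i\rangle+\frac\rho2\|A_ix_i-y_i^k+r^k\|^2. \tag{3}$$
2. Each agent sets $y_i^{k+1}=y_i^k+T(A_i\hat x_i^k-y_i^k)$.
3. The multipliers become $\lambda^{k+1}=\lambda^k+\rho Tr^{k+1}$.

### B. Basin Radius

Given a local minimum $x^*$ with multipliers $\lambda^*$, define the initial error $\varepsilon_i$ of agent $i$ by

$$\varepsilon_i^2=\|x_i^1-x_i^*\|^2+\sum_{j\in Q_i}(\lambda_j^1-\lambda_j^*)^2 .$$

The *basin radius* $\varepsilon^*$ is the supremum of all $\varepsilon$ such that every run with $\max_i\varepsilon_i\le\varepsilon$ satisfies $\hat x^k\to x^*$.

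## III. Convergence of ADAL

We use the following assumptions, with positive constants $a,\beta,\kappa,\rho_0,\sigma$. Put $\mathcal X_i^\beta=\{x_i\in\mathcal X_i:\|x_i-x_i^*\|\le\beta\}$ and $\mathcal X^\beta=\prod_i\mathcal X_i^\beta$.

**A1)** Each $\mathcal X_i$ is closed and convex, each $f_i$ is twice continuously differentiable, and $\|A_i\|\le a$.

**A2)** The point $x^*$ is feasible, $-\nabla f_i(x_i^*)-A_i^\top\lambda^*\in\mathcal N_{\mathcal X_i}(x_i^*)$ for all $i$, and $\nabla^2F(x)+\rho_0A^\top A\succeq\kappa I$ on $\mathcal X^\beta$.

**A3)** If (3) has a local minimizer with $\|x_i-x_i^*\|<\beta$, then Step 1 returns it.

**A4)** For all $j$ we have $\sigma\le\tau_j\le(2-\sigma)/(q_j+1)$, and $\rho\ge16\rho_0/\sigma^2$.

Here $\mathcal N$ denotes the normal cone. Assumption (A2) quantifies the second-order condition of [1], which gives $\nabla^2F(x^*)+\rho_0A^\top A\succeq2\kappa I$ for some $\rho_0,\kappa$. Since $\nabla^2F$ is block diagonal, (A2) then holds whenever each $\nabla^2f_i$ varies by at most $\kappa$ on $\mathcal X_i^\beta$.

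By (A2), problem (3) is strongly convex on $\mathcal X_i^\beta$, so the point in (A3) is unique. If (3) is convex and is solved exactly, (A3) is automatic. Any stepsizes $0<\tau_j<1/q_j$, as in [1], satisfy the bounds in (A4) for small $\sigma$. We will often use that (A4) implies $\tau_j<1$ and $q_j+1\le2/\sigma$.

In this section, $c,C,R_0$ denote positive constants that depend only on $a,\kappa,\sigma,\rho$. They may change from line to line.

We make two reductions. First, translate $x_i$ by $x_i^*$ and $y_i$ by $A_ix_i^*$, replace $\lambda$ by $(\lambda-\lambda^*)/\rho$, and replace $f_i$ by

$$\rho^{-1}\big[f_i(x_i^*+\cdot)-f_i(x_i^*)+\langle\lambda^*,A_i\,\cdot\rangle\big].$$

In the proofs we may then assume $x^*=0$, $b=0$, $\lambda^*=0$, $f_i(0)=0$, and unit penalty. With $\kappa'=\kappa/\rho$, we have

$$\nabla^2F(x)+\tfrac{\sigma^2}{16}A^\top A\succeq\kappa' I\quad\text{on }\mathcal X^\beta. \tag{4}$$

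Second, we analyze the *confined run*, in which (3) is solved over $\mathcal X_i^\beta$. We will show that the added constraints never become active.

Define

$$d_i^k=A_i\hat x_i^k-y_i^k,\qquad \hat r^k=A\hat x^k,\qquad \bar\lambda^k=\lambda^k+(I-T)r^k,\qquad \pi_i^k=\bar\lambda^k+Tr^k+d_i^k .$$

Steps 2 and 3 give the linear relations

$$y_i^{k+1}=y_i^k+Td_i^k,\qquad \bar\lambda^{k+1}=\bar\lambda^k+T\hat r^k,\qquad \hat r^k=r^k+\sum_id_i^k, \tag{5}$$

and the confined Step 1 gives

$$-\nabla f_i(\hat x_i^k)-A_i^\top\pi_i^k\in\mathcal N_{\mathcal X_i^\beta}(\hat x_i^k). \tag{6}$$

A second subscript $j$ denotes the $j$th entry. For each constraint, let

$$\phi_j^k=\frac1{\tau_j}\Big((\bar\lambda_j^k)^2+\sum_{i\in I_j}(y_{ij}^k)^2\Big),\qquad \delta_j^k=(r_j^k)^2+\sum_{i\in I_j}(d_{ij}^k)^2 .$$

The Lyapunov function of [1] is $\sum_j\phi_j^k$. We begin by writing its descent inequality one constraint at a time.

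**Lemma 1:** Assume (A4). For any run with $b=0$ and unit penalty, confined or not, and for the difference of two such runs,

$$\phi_j^{k+1}-\phi_j^k\le2\sum_{i\in I_j}\pi_{ij}^k[A_i\hat x_i^k]_j-\sigma\delta_j^k .$$

*Proof:* Only the linear relations (5) are used. Dropping $j$ and $k$, the left side equals $2\sum y_id_i+\tau\sum d_i^2+2\bar\lambda\hat r+\tau\hat r^2$. Also,

$$2\sum\pi_i(y_i+d_i)=2\bar\lambda\hat r+2\tau r\hat r+2\sum y_id_i+2\sum d_i^2 .$$

The first expression minus the second is

$$-\tau r^2-(2-\tau)\sum d_i^2+\tau\Big(\sum d_i\Big)^2\le-\tau r^2-\big(2-(q+1)\tau\big)\sum d_i^2 .$$

Both coefficients are at least $\sigma$. ∎

Next, we localize. Fix an agent $o$ and a length $R\in[1,\infty]$, and put

$$w_i=e^{-\operatorname{dist}(o,i)/R},\qquad \bar w_j=\min_{i\in I_j}w_i .$$

Agents in $I_j$ are pairwise adjacent, so for $i\in I_j$,

$$0\le w_i-\bar w_j\le\frac{2\bar w_j}R,\qquad 0\le\sqrt{w_i}-\sqrt{\bar w_j}\le\frac{\sqrt{\bar w_j}}R. \tag{7}$$

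Write $\|u\|_w^2=\sum_iw_i\|u_i\|^2$ for primal vectors and $\|\mu\|_w^2=\sum_j\bar w_j\mu_j^2$ for $\mu\in\mathbb R^m$.

**Lemma 2:** Assume (A1), (A2) and (A4). For any primal vector $u$ and any numbers $\mu_{ij}$,

$$\Big|\sum_j\sum_{i\in I_j}(w_i-\bar w_j)\mu_{ij}[A_iu_i]_j\Big|\le\frac{2a}R\Big(\sum_j\sum_{i\in I_j}\bar w_j\mu_{ij}^2\Big)^{1/2}\|u\|_w . \tag{8}$$

If $H=\operatorname{diag}(H_i)$ is an average of Hessians of $F$ at points of $\mathcal X^\beta$, and $R\ge R_0$, then

$$\sum_iw_i\,u_i^\top H_iu_i\ge\frac{\kappa'}2\|u\|_w^2-\frac{\sigma^2}8\|Au\|_w^2 . \tag{9}$$

*Proof:* By (7), $w_i-\bar w_j\le2\sqrt{w_i\bar w_j}/R$. The Cauchy–Schwarz inequality gives (8).

For (9), put $v_i=\sqrt{w_i}\,u_i$. The left side is $v^\top Hv$, which by (4) is at least $\kappa'\|u\|_w^2-\frac{\sigma^2}{16}\|Av\|^2$. Now

$$[Av]_j=\sqrt{\bar w_j}\,[Au]_j+\sum_{i\in I_j}\big(\sqrt{w_i}-\sqrt{\bar w_j}\big)[A_iu_i]_j ,$$

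so (7) yields $\|Av\|^2\le2\|Au\|_w^2+CR^{-2}\|u\|_w^2$. The last term is absorbed for large $R$. ∎

For the confined run, define

$$\Phi_k=\sum_j\bar w_j\phi_j^k,\qquad D_k=\sum_j\bar w_j\delta_j^k,\qquad U_k=\|\hat x^k\|_w^2 .$$

Let $\Phi_k',D_k',U_k'$ be the same quantities for the difference between iterations $k+1$ and $k$. By (5),

$$\|\hat r^k\|_w^2\le\frac2\sigma D_k,\qquad \Phi_k'=\sum_j\bar w_j\tau_j\Big((\hat r_j^k)^2+\sum_{i\in I_j}(d_{ij}^k)^2\Big),\qquad cD_k\le\Phi_k'\le CD_k. \tag{10}$$

The next lemma shows that the weights cost only $R^{-2}$ per iteration. This is what produces the length scale $\sqrt k$.

**Lemma 3:** Assume (A1), (A2) and (A4). For $R\ge R_0$,

$$\Phi_{k+1}\le(1+CR^{-2})\Phi_k-c(U_k+D_k), \tag{11}$$

and the same inequality holds for the primed quantities.

*Proof:* Compare (6) with $-\nabla f_i(0)\in\mathcal N_{\mathcal X_i^\beta}(0)$. Monotonicity of the normal cone gives

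$$\langle\pi_i^k,A_i\hat x_i^k\rangle\le-(\hat x_i^k)^\top H_i\hat x_i^k,\qquad H=\int_0^1\nabla^2F(t\hat x^k)\,dt .$$

Sum Lemma 1 with the weights $\bar w_j$. In the first term on the right, replace $\bar w_j$ by $w_i$ using (8) and the bound $\sum_j\sum_{i\in I_j}\bar w_j(\pi_{ij}^k)^2\le C(\Phi_k+D_k)$. Then (9) and (10) give

$$\Phi_{k+1}-\Phi_k\le-\kappa'U_k-\frac\sigma2D_k+\frac CR\sqrt{(\Phi_k+D_k)U_k}.$$

The last term is at most $\frac{\kappa'}2U_k+CR^{-2}(\Phi_k+D_k)$, which proves (11) for large $R$. For the primed quantities, compare (6) at iterations $k$ and $k+1$ and repeat the argument. ∎

Inequality (11) controls $U_k$ well on average over time. This is not enough, because one excursion by one agent can leave the region where (4) holds. We need a second function that dominates $U_k$ and is almost decreasing.

**Lemma 4:** Assume (A1), (A2) and (A4). For $R\ge R_0$, there are numbers $\Psi_k$ such that

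$$c(U_k+D_k)\le\Psi_k\le C\big(U_k+D_k+\sqrt{\Phi_kD_k}+R^{-2}\Phi_k\big), \tag{12}$$

$$\Psi_{k+1}\le(1+CR^{-2})\Psi_k-cD_k. \tag{13}$$

*Proof:* Put

$$\mathcal L(x,\mu)=\sum_iw_i\big(f_i(x_i)+\langle\mu,A_ix_i\rangle\big),\qquad E_k=-\mathcal L(\hat x^k,\bar\lambda^k).$$

Let $x\in\mathcal X^\beta$ and $u=x-\hat x^k$. By (6),

$$\langle\nabla f_i(\hat x_i^k)+A_i^\top\bar\lambda^k,u_i\rangle\ge-\langle Tr^k+d_i^k,A_iu_i\rangle .$$

Taylor's formula with integral remainder, together with (9), therefore gives

$$\mathcal L(x,\bar\lambda^k)+E_k\ge-C\sqrt{D_k}\,\|u\|_w+\frac{\kappa'}4\|u\|_w^2-\frac{\sigma^2}{16}\|Au\|_w^2 . \tag{14}$$

Taking $x=0$ and using (10), we obtain

$$E_k\ge cU_k-CD_k. \tag{15}$$

For an upper bound, expand $F$ at $0$. Since $\langle\nabla f_i(0),\hat x_i^k\rangle\ge0$, relations (9) and (10) give $-\sum_iw_if_i(\hat x_i^k)\le CD_k$. Applying (8) to the multiplier term of $E_k$ yields

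$$E_k\le CD_k+C\sqrt{\Phi_kD_k}+CR^{-1}\sqrt{\Phi_kU_k}. \tag{16}$$

We now estimate the change in $E_k$. By (5),

$$E_{k+1}=-\mathcal L(\hat x^{k+1},\bar\lambda^k)-\sum_iw_i\langle T\hat r^k,A_i\hat x_i^{k+1}\rangle .$$

By (14) with $x=\hat x^{k+1}$, the first term is at most $E_k+C\sqrt{D_kU_k'}+CU_k'$. In the sum, replacing $\hat x^{k+1}$ by $\hat x^k$ costs at most $C\sqrt{D_kU_k'}$. Replacing $w_i$ by $\bar w_j$ then costs at most $CR^{-1}\sqrt{D_kU_k}$, by (8). What remains of the sum is $\sum_j\bar w_j\tau_j(\hat r_j^k)^2$. Hence

$$E_{k+1}\le E_k-\sigma\|\hat r^k\|_w^2+C\sqrt{D_kU_k'}+CU_k'+CR^{-1}\sqrt{D_kU_k}.$$

The identities

$$Td_i^k=A_i(\hat x_i^{k+1}-\hat x_i^k)-(d_i^{k+1}-d_i^k),\qquad r^k=\hat r^k-\sum_id_i^k$$

show that $D_k\le C(\|\hat r^k\|_w^2+U_k'+D_k')$. With Young's inequality, we conclude that

$$E_{k+1}\le E_k-cD_k+C(U_k'+D_k')+CR^{-2}U_k. \tag{17}$$

Set $\Psi_k=E_k+C_0\Phi_k'$, with $C_0$ a large constant. Then (12) follows from (10), (15) and (16). Add $C_0$ times the primed form of (11) to (17). The terms $U_k'+D_k'$ are absorbed, leaving

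$$\Psi_{k+1}\le\Psi_k-cD_k+CR^{-2}(U_k+D_k).$$

The lower bound in (12) now gives (13). ∎

We can now prove the first main result.

**Theorem 1:** Let (1) be posed on $G$, and assume (A1)–(A4). There are $c,C>0$, depending only on $a,\kappa,\sigma,\rho$, with the following property. If

$$\max_i\varepsilon_i\le c\,\beta\,\Gamma(G)^{-1/2},$$

then for every agent $o$ and every $k\ge1$,

$$\|\hat x_o^k-x_o^*\|^2\le\frac Ck\sum_{i=1}^Ne^{-c\operatorname{dist}(o,i)/\sqrt k}\,\varepsilon_i^2 . \tag{18}$$

In particular, $\hat x^k\to x^*$. Moreover, $\lambda^k$ converges to a multiplier vector for $x^*$.

*Proof:* Consider the confined run from an arbitrary starting point. Fix $K\ge1$ and take $R=R_0\sqrt K$, where $R_0\ge1$. Since $(1+CR^{-2})^K$ is bounded by a constant, (11) gives

$$\max_{k\le K}\Phi_k+\sum_{k=1}^K(U_k+D_k)\le C\Phi_1. \tag{19}$$

For $k\le K$, Lemma 4 gives

$$k^2\Psi_{k+1}-(k-1)^2\Psi_k\le Ck\Psi_k-ck^2D_k\le Ck(U_k+D_k)+C\Phi_k .$$

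In the last step, we used $k\le R^2$ and absorbed $k\sqrt{\Phi_kD_k}$ by Young's inequality. Summing over $k<K$ and using (19) yields $(K-1)^2\Psi_K\le CK\Phi_1$. Thus $U_K\le C\Phi_1/K$, where the case $K=1$ follows directly from (19). Since $w_o=1$ and $\Phi_1\le C\sum_iw_i\varepsilon_i^2$, the confined run satisfies (18).

By (2),

$$\sum_iw_i=\int_0^\infty|B(o,Rt)|\,e^{-t}\,dt\le1+2\Gamma(G)R^2\le3R_0^2\,\Gamma(G)K .$$

The factors $K$ cancel, so $\|\hat x_o^K\|\le C\,\Gamma(G)^{1/2}\max_i\varepsilon_i$ for all $o$ and $K$. For small $c$, this is less than $\beta$. Each confined iterate is then a local minimizer of (3) over $\mathcal X_i$. By (A3) and induction on $k$, the confined run is the actual run.

Finally, take $R=\infty$ in (11). The iterates are bounded, and $\hat x^k,d_i^k,r^k,y_i^k$ all tend to zero. Passing to the limit in (6) shows that any cluster point $\mu$ of $\{\lambda^k\}$ is a multiplier vector for $x^*$. Assumption (A2) thus holds with $\mu$ in place of $\lambda^*$. The corresponding sequence $\Phi_k$ is nonincreasing and tends to zero along a subsequence, so $\lambda^k\to\mu$. ∎

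For well-conditioned problems, the length $R$ need not grow with $k$. We use the following additional assumption, with constants $\gamma,L>0$.

**A5)** We have $AA^\top\succeq\gamma^2I$. Each $\mathcal X_i$ contains the closed ball of radius $\beta$ about $x_i^*$, and $\|\nabla^2f_i\|\le L$ on that ball.

**Theorem 2:** Let (1) be posed on $G$, and assume (A1)–(A5). There are $c,R_1>0$, depending only on $a,\kappa,\sigma,\rho,\gamma,L$, such that

$$\varepsilon^*\ge c\,\beta\Big(\max_o\sum_ie^{-\operatorname{dist}(o,i)/R_1}\Big)^{-1/2}. \tag{20}$$

*Proof:* Constants may now also depend on $\gamma$ and $L$. Suppose that the confined run has $\|\hat x_i^k\|<\beta$ for all $i$ at some iteration $k$. The normal cones in (6) are then trivial. Since also $\nabla f_i(0)=0$, we get $\|A^\top\bar\lambda^k\|_w^2\le C(U_k+D_k)$.

Apply $AA^\top\succeq\gamma^2I$ to the vector with entries $\sqrt{\bar w_j}\,\bar\lambda_j^k$. By (7),

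$$\gamma^2\|\bar\lambda^k\|_w^2\le2\|A^\top\bar\lambda^k\|_w^2+CR^{-2}\|\bar\lambda^k\|_w^2 .$$

As $y_i^k=A_i\hat x_i^k-d_i^k$, it follows that $\Phi_k\le C(U_k+D_k)$ for all large $R$, with $C$ independent of $R$. For a sufficiently large constant $R=R_1$, inequality (11) then gives $\Phi_{k+1}\le\Phi_k$ for every center $o$.

Let $\max_i\varepsilon_i$ be at most the right side of (20). Assume inductively that $\Phi_k\le\Phi_1$ for every center. By (11),

$$\|\hat x_o^k\|^2\le U_k\le C\Phi_k\le C\sum_iw_i\varepsilon_i^2<\beta^2$$

for all $o$, provided that $c$ is small. The preceding argument applies, and the induction continues. Hence the confined run is the actual run, and it converges because it satisfies (18). ∎

## IV. Worst-Case Examples

We now show that the growth conditions in Theorems 1 and 2 are necessary. The examples have two parts. A tree of flow constraints concentrates small multiplier errors at its root. There, a variable with a double-well cost acts as a switch, so that one large excursion has a permanent effect.

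### A. Construction

Fix a twice continuously differentiable function $W$ with the following properties:

- $W(s)=s^2/2$ on $[-1,1]$, and $|W'|,|W''|\le L$ on $\mathbb R$;
- $W'<0$ on $(-\infty,0)\cup(2,6)$, and $W'>0$ on $(0,2)\cup(6,\infty)$;
- $W(6)>W(0)$.

Such a function is obtained by making the negative lobe of $W'$ on $(2,6)$ shallow.

Let $G$ have maximum degree at most $\Delta$. Choose a ball $B=B(o,h)$ with $h\ge1$, a breadth-first spanning tree of $B$ rooted at $o$, and a neighbor $o'$ of $o$. For $v\in B$, let $\ell_v$ be its depth, $\operatorname{ch}(v)$ its set of children, and $V_v$ the number of vertices in its subtree. Put $V=|B|$. At any one depth, the numbers $V_v$ sum to at most $V$.

Take weights $\psi_v>0$ with $\psi_u\le2\psi_v$ for $u\in\operatorname{ch}(v)$, and consider

$$\begin{aligned}\min\quad&W(s)+\frac12\sum_{v\in B}z_v^2\\ \text{subject to}\quad&[Mz]_v:=z_v-\sum_{u\in\operatorname{ch}(v)}\frac{\psi_u}{\psi_v}z_u=0\quad(v\in B),\\&s+s'=0,\qquad|z_o|\le s+2 .\end{aligned} \tag{21}$$

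Agent $v$ owns the variables $z_u$ of its children. Agent $o$ also owns $z_o$ and $s$, and the inequality is its local constraint. Agent $o'$ also owns $s'$. Any agent left without a variable receives a scalar $x_i$ with cost $x_i^2/2$ and its own equality row $x_i=0$. These scalars remain zero below.

Problem (21) is posed on $G$, and all $q_j\le2$. The matrix $M$ is unit triangular, so feasibility forces $z=0$. There are exactly two local minima: the global minimum $x^*=0$, with $\lambda^*=0$, and a worse one $x^\circ$, with $s=-s'=6$.

Assumptions (A1) and (A2) hold with

$$a=1+2\sqrt\Delta,\qquad\beta=1,\qquad\rho_0=1,\qquad\kappa=\tfrac13, \tag{22}$$

because $s^2+(s+s')^2\ge\frac13(s^2+s'^2)$. Each $A_i$ contains a square unit triangular submatrix with at most one nontrivial row, whose entries are bounded by $2$. Its smallest singular value is therefore bounded below in terms of $\Delta$. For $\rho$ large in terms of $\Delta$, all subproblems are thus globally strongly convex, and their exact solutions satisfy (A3).

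The *$\varepsilon$-run* starts from $x^1=x^*$, with multiplier $\varepsilon>0$ on every tree row and zero on all other rows. It has $\max_i\varepsilon_i\le\sqrt{\Delta+1}\,\varepsilon$.

We again divide costs and multipliers by $\rho$. At $\hat x_o^k$, write the normal vector in the optimality condition as $\rho^{-1}(\zeta^k,-P^k)$ in the coordinates $(z_o,s)$. Then

$$|\zeta^k|\le P^k,\qquad\zeta^k\hat z_o^k\ge0,\qquad P^k=0\ \text{ unless }\ |\hat z_o^k|=\hat s^k+2 . \tag{23}$$

In the rest of this section, $\Phi_k$ and $D_k$ are the unweighted sums of $\phi_j^k$ and $\delta_j^k$ over the tree rows, and $\bar\lambda^k$ and $T$ are restricted to those rows. Constants may depend on $\Delta,\sigma,\rho$, but not on $G$, $h$, $\psi$ or $\varepsilon$. Put $e_k^2=\|\hat z^k\|^2+D_k$.

When Lemma 1 is summed over the tree rows, its first term on the right equals $-2(\|\hat z^k\|^2+\zeta^k\hat z_o^k)/\rho$, by optimality in $z$. This and the same optimality condition give

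$$\Phi_{k+1}\le\Phi_k-ce_k^2,\qquad\Phi_1\le C\varepsilon^2V,\qquad\|M^\top\bar\lambda^k\|\le C(e_k+|\zeta^k|). \tag{24}$$

In particular, $\hat z^k\to0$ in every $\varepsilon$-run. The next lemma describes the switch and is proved in the Appendix.

**Lemma 5:** There is $\rho_1=\rho_1(\Delta,\sigma)$ such that, for $\rho\ge\rho_1$ and under (A4), every $\varepsilon$-run satisfies one of the following:

1. $\hat x^k\to x^\circ$;
2. $|\hat z_o^k|+|\zeta^k|\le C$ for all $k$.

We now show that the second alternative limits $\varepsilon$.

**Lemma 6:** Put $\xi=M^{-1}T^{-1}\psi$. Under the second alternative of Lemma 5,

$$\varepsilon\sum_{v\in B}\psi_v\le C\big(k\psi_o+(1+e_k)\|\xi\|\big)\qquad\text{for all }k\ge1. \tag{25}$$

*Proof:* The sum $\langle\psi,Mz\rangle$ telescopes to $\psi_oz_o$. By (5), the quantity $S_k=\langle T^{-1}\psi,\bar\lambda^k\rangle$ therefore obeys the exact relation

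$$S_{k+1}-S_k=\psi_o\hat z_o^k .$$

Hence $S_1\le S_k+Ck\psi_o$. We also have $S_1\ge\rho^{-1}\varepsilon\sum_v\psi_v$. Finally, (24) gives $S_k=\langle\xi,M^\top\bar\lambda^k\rangle\le C(1+e_k)\|\xi\|$. ∎

### B. Sharpness of the Convergence Results

**Theorem 3:** Fix $\Delta$, $\sigma\le\frac12$ and $\rho\ge\rho_1(\Delta,\sigma)$. There is $C_1=C_1(\Delta,\sigma,\rho)$ with the following property. Every connected graph $G$ of maximum degree at most $\Delta$ carries a problem (21), independent of $\rho$ and $T$, whose $\varepsilon$-run converges to $x^\circ$ whenever (A4) holds and

$$\varepsilon\ge C_1\,\Gamma(G)^{-1/2}.$$

*Proof:* Choose a ball attaining (2), so that $V/h^2=\Gamma(G)\ge1$. Take

$$\psi_v^2=1+V_v\,g_{\ell_v},\qquad g_\ell=\frac{\min\{(\ell+1)^2,h\}}{h^2}.$$

Since $g_{\ell+1}\le4g_\ell$, these weights satisfy $\psi_u\le2\psi_v$ for $u\in\operatorname{ch}(v)$. Also, $\sum_v\psi_v\ge V$ and $\psi_o\le\sqrt{2V}/h$.

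Multiply row $u$ of $M\xi=T^{-1}\psi$ by $\psi_u$ and sum over the subtree of $v$. This subtree has at most $h+1$ levels, and $g_\ell\le1/h$, so

$$0\le\psi_v\xi_v=\sum_{u\in\text{subtree}(v)}\frac{\psi_u^2}{\tau_u}\le\frac1\sigma\Big(V_v+\frac{h+1}hV_v\Big)\le\frac{3V_v}\sigma .$$

Consequently,

$$\|\xi\|^2\le\frac9{\sigma^2}\sum_v\frac{V_v}{g_{\ell_v}}\le\frac{9V}{\sigma^2}\sum_{\ell=0}^h\Big(h+\frac{h^2}{(\ell+1)^2}\Big)\le\frac{36\,Vh^2}{\sigma^2}.$$

Let $\varepsilon=t\,\Gamma(G)^{-1/2}=th/\sqrt V$ with $t\ge1$, and suppose that the second alternative of Lemma 5 holds. By (24), $\sum_ke_k^2\le Ct^2h^2$. Hence some $k\le\lceil t^{2/3}h^2\rceil$ has $e_k\le Ct^{2/3}$. For this $k$, inequality (25) gives

$$t\,h\sqrt V\le C\,t^{2/3}h\sqrt V .$$

This bounds $t$ by a constant. For all larger $t$, the first alternative must hold. ∎

**Theorem 4:** Fix $\Delta,\sigma,\rho$ as in Theorem 3, and fix $\theta\in(0,1)$. There is $C_2=C_2(\Delta,\sigma,\rho,\theta)$ with the following property. For every ball $B(o,h)$ in a connected graph of maximum degree at most $\Delta$, there is a problem (21) that satisfies (A5) with $\gamma=1-\theta$, and whose $\varepsilon$-run converges to $x^\circ$ whenever (A4) holds and

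$$\varepsilon\ge C_2\,h\,\theta^{-h}\,|B(o,h)|^{-1/2}.$$

*Proof:* Constants may now also depend on $\theta$. Take $\psi_v=\theta^{\ell_v}\sqrt{V_v}$. The rows of $I-M$ have disjoint supports and norms at most $\theta$. Hence the smallest singular value of $M$ is at least $1-\theta$, which gives $AA^\top\succeq(1-\theta)^2I$. The local inequality is strict on the unit ball, so (A5) holds. Since $\|\psi\|^2\le V/(1-\theta^2)$, we have

$$\|\xi\|\le C\sqrt V,\qquad\psi_o=\sqrt V,\qquad\sum_v\psi_v\ge\theta^hV .$$

Suppose that the second alternative of Lemma 5 holds. The last inequality in (24) gives $\|\bar\lambda^k\|\le C(1+e_k)$, and therefore $\Phi_k\le C(1+e_k^2)$. As long as $e_k\ge1$, the first inequality in (24) gives both $\Phi_k\ge c$ and $\Phi_{k+1}\le(1-c)\Phi_k$. Thus some $k\le C\log(2+\varepsilon^2V)$ has $e_k<1$, and (25) yields

$$\varepsilon\,\theta^h\sqrt V\le C\log(2+\varepsilon^2V).$$

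For $\varepsilon=th\theta^{-h}/\sqrt V$ with $t\ge1$, this implies $t\le C(1+\log t)$. That is false for all large $t$. ∎

Combining the four theorems answers our question.

**Corollary 1:** Fix $\Delta$, the constants (22), $\sigma\le\frac12$, and $\rho\ge\max\{\rho_1,16/\sigma^2\}$. Let $\mathcal G$ be a family of connected graphs of maximum degree at most $\Delta$, and let $\operatorname{vol}(h)$ be the largest size of a ball of radius $h$ in this family.

1. For $G\in\mathcal G$, the infimum of $\varepsilon^*$ over problems and stepsizes on $G$ satisfying (A1)–(A4) lies between $c\,\Gamma(G)^{-1/2}$ and $C\,\Gamma(G)^{-1/2}$. It is bounded away from zero over $\mathcal G$ if and only if $\operatorname{vol}(h)=O(h^2)$.
2. If (A5) is also imposed, the infimum is bounded away from zero over $\mathcal G$ for every fixed pair $\gamma,L$ if and only if $h^{-1}\log\operatorname{vol}(h)\to0$.

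*Proof:* Part 1 follows from Theorems 1 and 3.

For part 2, subexponential growth bounds the sum in (20) by $\sum_{h\ge0}\operatorname{vol}(h)e^{-h/R_1}<\infty$. Otherwise, there is $\chi>0$ with $\operatorname{vol}(h)\ge e^{\chi h}$ for infinitely many $h$. Theorem 4 with $\theta=e^{-\chi/4}$ then gives radii at most $Che^{-\chi h/4}$, which tend to zero. ∎

*Remark 1:* On a cubic grid of fixed dimension $d$, the size of a ball is of order $\min\{h^d,N\}$, so $\Gamma$ is of order $\max\{1,N^{1-2/d}\}$. For bounded degree, $|B(o,h)|\le\min\{N,(\Delta+1)^h\}$ gives $\Gamma=O(N/\log^2N)$, and logarithmic diameter gives the reverse bound. This proves the table in Section I. On complete binary trees, Theorem 4 gives radii $O(N^{-1/2+\alpha})$ for any $\alpha>0$, with $\gamma$ depending on $\alpha$ but not on $N$.

*Remark 2:* These are worst-case results for the unmodified method. The coefficients in (21) are adapted to the graph, and special classes such as consensus problems may have larger basins. Moreover, suppose that the agents know $\beta$ and start within $\beta/2$ of $x_i^*$. They can then restrict (3) to the ball of radius $\beta/2$ about $x_i^1$. The restricted sets contain $x_i^*$ and lie in $\mathcal X_i^\beta$, so the proof of (18) applies and gives convergence on any graph.

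## V. Conclusion

We have determined how accurately each agent must be initialized for ADAL to reach a prescribed local minimum. On bounded-degree networks, with fixed regularity constants and a fixed large penalty, the worst-case tolerance is of order $\Gamma(G)^{-1/2}$. It is independent of network size exactly under at most quadratic growth, or under subexponential growth when the uniform regularity condition (A5) also holds. Beyond these thresholds, errors that vanish at every agent as the network grows can concentrate at one agent and change the minimum that the method finds.

## VI. Appendix

*Proof of Lemma 5:* Consider the row $s+s'=0$. Let $\tau\in[\sigma,\frac23]$ be its stepsize, $y,y'$ the two stored values, and $\lambda$ its multiplier divided by $\rho$. Put

$$r=y+y',\qquad\eta=\frac{y-y'}2,\qquad\omega=(r,\lambda)^\top,\qquad p^k=P^k-W'(\hat s^k).$$

Optimality in $s$ and $s'$ gives $d=p/\rho-\lambda-r$ and $d'=-\lambda-r$. Therefore

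$$\eta^{k+1}=\eta^k+\frac{\tau p^k}{2\rho},\qquad\hat s^k=\eta^k-\frac{r^k}2-\lambda^k+\frac{p^k}\rho, \tag{26}$$

$$\omega^{k+1}=J\omega^k+\frac{p^k}\rho\begin{pmatrix}\tau\\\tau^2\end{pmatrix},\qquad J=\begin{pmatrix}1-2\tau&-2\tau\\\tau(1-2\tau)&1-2\tau^2\end{pmatrix}.$$

We have $\det J=1-2\tau\in(-1,1)$. The characteristic polynomial of $J$ takes the positive values $2\tau^2$ at $1$ and $4-4\tau-2\tau^2$ at $-1$. Thus $J$ has spectral radius less than one.

The solution of $\Pi-J^\top\Pi J=I$ defines a norm $|\cdot|_*$ with $|J\omega|_*\le\vartheta|\omega|_*$ for some $\vartheta<1$. Scale this norm so that $|(\tau,\tau^2)^\top|_*=\tau/4$. By continuity in $\tau$, both $\vartheta$ and the constants comparing it with the Euclidean norm can be chosen to depend only on $\sigma$.

Put $\mu^k=\eta^k-|\omega^k|_*$, so that $\mu^1=0$. Then

$$\mu^{k+1}-\mu^k\ge\frac\tau{4\rho}\big(2p^k-|p^k|\big)+(1-\vartheta)|\omega^k|_*\ge\frac\tau{4\rho}\big(P^k-3L\big)+(1-\vartheta)|\omega^k|_* . \tag{27}$$

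Suppose that $\mu^{k+1}<\mu^k$. Then $p^k<0$, so $W'(\hat s^k)>0$ and $|p^k|\le L$. By (27) and (26), the quantities $|\omega^k|_*$, $\mu^k-\mu^{k+1}$ and $|\hat s^k-\mu^k|$ are all at most $C(\sigma)/\rho$. Choose $\rho_1$ so that this is less than $\frac12$.

Since $W'\le0$ on $[-2,0]$ and on $[3,5]$, the sequence $\mu^k$ can never cross the level $-1$ or the level $4$ downward. Two cases remain.

*Case 1: $-1\le\mu^k<4$ for all $k$.* By (27), $P^k$ and $|\omega^k|_*$ are bounded by a constant depending on $\sigma$ and $\rho$. So are $\eta^k$ and, by (26), $\hat s^k$. Since $|\hat z_o^k|\le\hat s^k+2$ and $|\zeta^k|\le P^k$, the second alternative holds.

*Case 2: $\mu^k\ge4$ for all large $k$.* Then also $\eta^k\ge4$. Apply Lemma 1 to this row in the variables $s-6$ and $s'+6$, and denote its two quantities by $\phi^k$ and $\delta^k$. As $\hat z^k\to0$, relation (23) gives $P^k(\hat s^k-6)\le0$ for large $k$. For such $k$,

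$$\phi^{k+1}-\phi^k\le-\frac2\rho W'(\hat s^k)(\hat s^k-6)-\sigma\delta^k . \tag{28}$$

If $\hat s^k>3$, both terms on the right are nonpositive. If $\hat s^k\le3$, then $|d^k+r^k/2|=|\hat s^k-\eta^k|\ge1$, so $\delta^k\ge\frac45$. The first term on the right is positive only for $\hat s^k\in(0,2)$, where it is at most $12L/\rho$. Enlarge $\rho_1$ so that $12L/\rho_1\le2\sigma/5$. Then each large $k$ with $\hat s^k\le3$ lowers $\phi^k$ by at least $2\sigma/5$, and there are only finitely many such $k$.

Summing (28) now shows that $\phi^k$ is bounded, that $\delta^k\to0$, and that $W'(\hat s^k)(\hat s^k-6)\to0$. The sequence $\hat s^k$ is thus bounded and eventually exceeds $3$, so its only cluster point is $6$. Finally, $\delta^k\to0$ gives $\hat s^k+\hat s'^k\to0$. Hence $\hat x^k\to x^\circ$. ∎
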